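# Greedy Adaptive Influence Maximization under General Feedback Models: A 3/14 Guarantee, and 1 − 1/e in the Limit of Short Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization, seeds are chosen one at a time while the diffusion is observed. For the model in which a seed is chosen after every $d$ rounds, Tong and Wang proved that the greedy policy has approximation ratio $1-e^{-1/\alpha}$. Their regret ratio $\alpha$ can grow linearly with the size of the network. This paper gives guarantees that do not involve it. Under the Independent Cascade model, for every directed graph, budget $k$ and value of $d$, the greedy policy obtains at least $3/14$ of the optimum, even if the optimum may wait for every cascade to end. It also obtains a fraction $1-1/e-O(\beta\log(1/\beta))$, where $\beta$ is the average share of the influence that is still on its way when a seed is chosen. In particular, the ratio tends to $1-1/e$ whenever cascades last $o(dk)$ rounds on average. Finally, for every finite $d$ the worst-case ratio is at most $(3-\sqrt5)/2<0.382$.

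## 1 Introduction

Influence maximization asks for a small set of seed users whose cascade reaches as many users as possible [1]. In the adaptive influence maximization (AIM) problem, each seed may depend on what the earlier seeds have achieved. A campaign with a fixed schedule cannot wait for one cascade to finish before it starts the next, so it must decide from incomplete feedback. This paper studies how much the greedy policy loses as a result.

**Model and Problem Formulation.** We work with the Independent Cascade (IC) model. Each edge transmits influence independently with a known probability, and a cascade advances by one edge per round. A policy selects $k$ seeds and aims to maximize the expected number of nodes that eventually become active.

**General Feedback Model.** In the model of Tong and Wang [2], consecutive seeds are separated by $d\in\mathbb Z^+\cup\{\infty\}$ rounds. The case $d=\infty$ is Full Adoption feedback [3]. For finite $d$, earlier cascades may still be spreading when a seed is chosen, and adaptive submodularity fails.

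**The State-of-the-art.** The greedy ratio is $1-1/e$ for $d=\infty$ [3]. For general $d$ it is at least $1-e^{-1/\alpha}$ [2], a bound that can be as small as $O(1/|V|)$.

A second approach uses the adaptivity gap, which is the ratio between the Full Adoption optimum and the non-adaptive optimum. The greedy policy obtains $1-1/e$ of the non-adaptive optimum [4], and the gap is $O(\log|V|/\log\log|V|)$ [5]. Together these give a ratio of $\Omega(\log\log|V|/\log|V|)$. The gap can be as large as $(3+\sqrt5)/2$ [5], so this approach can never certify more than $0.242$.

**This Paper.** Our results are as follows.

- The greedy policy is a $3/14$-approximation for every $d$, measured against the Full Adoption optimum. Reaching this constant through the second approach would require a gap below $2.95$.
- We introduce the pending ratio $\beta$ and prove the guarantee $1-1/e-O(\beta\log(1/\beta))$. If activations take $\tau$ rounds on average, then $\beta\le\tau/(dk)$.
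- For every finite $d$, the worst-case ratio of the greedy policy is at most $0.382$. The second guarantee therefore has to depend on the instance.
- As a by-product, a polynomial-time non-adaptive policy achieves $0.26-\epsilon$, and the adaptivity gap is below $3.85$.

**Road Map.** Sec. 2 reviews related work, and Sec. 3 fixes the notation. Sec. 4 states the results and gives the main line of the analysis. Secs. 5 and 6 list open problems and conclude. The two key lemmas are proved in the supplementary material.

## 2 Related Work

Golovin and Krause [3] introduced adaptive submodularity and analyzed Full Adoption feedback. The closest work is that of Tong and Wang [2], whose model and greedy policy we use. Yuan and Tang [6] treat partial feedback with a different policy, which postpones a seed until enough has been observed. Fujii and Sakaue [7] bound the greedy ratio by another instance-dependent parameter.

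Constant ratios are known for the myopic model in which only the out-edges of the seeds are ever revealed. Peng and Chen [8] proved $\frac14(1-1/e)$, and D'Angelo, Poddar and Vinci [9] give $1-1/\sqrt e\approx0.393$. That model differs from $d=1$, where older cascades continue to be observed. By Theorem 2, the constant $0.393$ does not hold for $d=1$.

The adaptivity gap under Full Adoption feedback was studied in [10], [11] and [5]. De Azevedo and Hennebelle [5] prove the bounds quoted above and ask whether the gap is bounded by a constant. Corollary 1 shows that it is.

Several ideas in our proofs come from earlier work:

- We treat one target at a time through its reverse reachable set [12].
- Comparing a policy with independent samples from its seed probabilities, and depleting the network by auxiliary cascades, both appear in [5].
- Giving edges a second independent trial is used in [8], [9].
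- Our main external tool is a correlation inequality of van den Berg, Häggström and Kahn [13].
- The proof of Lemma 4 is in the spirit of intrinsic-radius estimates in percolation [14].
- The paths in the proof of Theorem 2 extend the dummy nodes of [8].

## 3 Preliminaries

We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$, and $x(R)$ for $\sum_{v\in R}x_v$.

### 3.1 IC Model and Adaptive Seeding Process

**Definition 1 (IC Model).** A network is a finite directed graph $G=(V,E)$ in which each edge $e$ is independently *live* with probability $p_e\in[0,1]$, and *dead* otherwise. We write $A(S)$ for the set of nodes reachable from $S$ by live paths, including $S$ itself.

**Definition 2 (Round).** In a round, the out-edges of the newly activated nodes are observed, and the heads of the live ones become active.

### 3.2 Realizations and Status

**Definition 3 (Realization).** A realization $\phi$ fixes the states of some edges. It is *full* if it fixes all of them. For a network $H$, the network $H|\phi$ gives probability $1$ to the live edges of $\phi$ and $0$ to its dead edges. A *conditioned network* is a network $G|\phi$ where $\phi$ has positive probability. There are finitely many conditioned networks.

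**Definition 4 (Status).** A status $(S,\phi)$ consists of the active nodes and the observed realization. The marginal gain of a node $v$ is
$$\Delta f(S,v,\phi)=\mathbb E_{G|\phi}\big[|A(S\cup\{v\})|-|A(S)|\big].$$

**Definition 5 (Closed Realization).** A realization is *closed on* $A\subseteq V$ if it fixes exactly the edges with tail in $A$, and every edge from $A$ to $V\setminus A$ is dead.

### 3.3 Reverse Reachable Sets

**Definition 6 (RR-set).** The RR-set $R$ of a target $t$ is the set of nodes with a live path to $t$. The *cluster* of $t$ is the set of edges lying on such paths.

The next lemma is Theorem 3.2 of [13] with all edges reversed.

**Lemma 1 (van den Berg, Häggström and Kahn [13]).** *Let $s\ne t$ be nodes of a network. Conditioned on $s\notin R$, any two increasing functions of the cluster of $t$ have nonnegative covariance.*

## 4 AIM Problem and Greedy Strategy

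### 4.1 Problem Statement

**Definition 7 ($(\pi,k,d)$-process).** The following is repeated $k$ times: the policy $\pi$ activates one node, chosen from the history so far, and $d$ rounds are observed. The diffusion then runs to its end. The expected number of active nodes is $F(\pi,k,d)$.

**Problem 1 ($(k,d)$-AIM [2]).** Find a policy $\pi$ that maximizes $F(\pi,k,d)$.

**Definition 8 (Greedy Policy).** In status $(S,\phi)$, the policy $\pi_g$ selects a node that maximizes $\Delta f(S,v,\phi)$. Ties are broken arbitrarily.

Our benchmark is $\mathrm{OPT}=\max_\pi F(\pi,k,\infty)$. Full Adoption feedback can simulate any other value of $d$, so $F(\pi,k,d)\le\mathrm{OPT}$ for all $\pi$ and $d$.

### 4.2 Pending Ratio

Let $(S_i,\phi_i)$ be the status of the greedy process after $i$ seeds and the observations that follow them. Put
$$f_i=\mathbb E|A(S_i)|,\qquad P_i=f_i-\mathbb E|S_i|.$$
Then $f_0=0$ and $f_k=F(\pi_g,k,d)$. The quantity $P_i$ is the expected number of *pending* nodes, those that the first $i$ seeds will reach but have not yet reached.

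**Definition 9 (Pending Ratio).** $\displaystyle\beta=\frac1{kf_k}\sum_{i=0}^{k-1}P_i\in[0,1]$.

The *delay* of a finally active node is the length of a shortest live path to it from the earliest seed that reaches it. Let $\tau$ be the expected sum of all delays, divided by $f_k$.

**Lemma 2.** $\beta\le\tau/(dk)$.

*Proof.* Suppose a node has delay $D_0$ and is first reached by seed $j$. It is pending in status $i$ only if $i\ge j$ and $(i-j+1)d<D_0$. This holds for at most $D_0/d$ indices $i$. Sum over the nodes and take expectations. ∎

**Example 1.** The regret ratio of [2] is the largest factor, over the statuses of the greedy process, by which waiting for the diffusion to end raises the expected best marginal gain.

Take a path of $d$ sure edges whose last node points to $n$ leaves, each with probability $1-1/n$. Add $k-2$ disjoint stars of sure edges, each larger than this component. The greedy policy seeds the stars and then the start of the path. The best gain is now $1/n$, while waiting yields at least $1/2$ in expectation. Hence $\alpha\ge n/2$, and the bound of [2] is at most $2/n$. In contrast, $\beta\le1/k$.

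### 4.3 Main Result

**Theorem 1.** *For every network, every $k\in\mathbb Z^+$ and every $d\in\mathbb Z^+\cup\{\infty\}$,*
$$F(\pi_g,k,d)\ \ge\ \max\Big\{\frac3{14},\ 1-\frac1e-240\,\beta\ln\frac e\beta\Big\}\cdot\mathrm{OPT}.$$
*For $\beta=0$, the term $\beta\ln(e/\beta)$ is read as $0$.*

**Remark 1.** For $d=\infty$ we have $\beta=0$, which recovers the ratio $1-1/e$ of [3]. By Lemma 2, the same ratio holds in the limit whenever $\tau=o(dk)$, even for $d=1$. The constant $3/14$ alone exceeds $1-e^{-1/\alpha}$ once $\alpha\ge4.2$.

**Remark 2.** The proof needs only two properties of the feedback. Given the history, the edges are distributed as in $G|\phi_i$. The set $S_i$ contains the seeds and is reachable from them. The theorem therefore also covers limited observation, and the non-adaptive greedy algorithm.

### 4.4 Proof of Theorem 1

The proof compares the marginal gains of the greedy policy with the optimum, one target at a time. Fix a deterministic policy $\pi_*$ that attains $\mathrm{OPT}$. Its seeds $v_1,\dots,v_k$ are functions of the full realization, so $\pi_*$ can be run on any conditioned network.

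**Definition 10 (Target Quantities).** Fix a target $t$ with RR-set $R$, and a conditioned network $H$. Let
$$x_v=\sum_{i=1}^k\Pr_H[v_i=v],\qquad y=\Pr_H[\text{some }v_i\text{ lies in }R].$$
We write $x^H$ and $y^H$ when the network must be shown. For $b\in[0,1]^V$, let
$$\gamma=\prod_{v\in R}(1-b_v),\qquad q=1-\mathbb E_H\gamma,\qquad \Delta_v=\mathbb E_H[\gamma;\,v\in R],\qquad D=\sum_vx_v\Delta_v .$$

Consider a random seed set that contains each node $v$ independently with probability $b_v$. Then $q$ is the probability that it activates $t$, and $\Delta_v$ is the increase in this probability from adding $v$.

For $z>0$, define
$$\ell(z)=\int_0^1\frac{w\,dw}{w+z(1-w)}=\frac{1-z+z\ln z}{(1-z)^2}.$$
The two key lemmas are proved in the supplementary material.

**Lemma 3.** *For every $H$, $t$ and $b$, every integer $m\ge1$ and every $z>0$,*
$$\ell(z)\,(y-mq)\le D+\frac{5q}{2mz}.\tag{1}$$
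*Moreover, $\mathbb E_H[1-e^{-x(R)}]\ge0.26\,y$.*

**Lemma 4.** *If $b$ is the indicator of a node set, then for every $\theta\in(0,1]$,*
$$y-D\le120\big(\theta y+q\ln(e/\theta)\big).\tag{2}$$

Condition on the greedy history up to status $(S_i,\phi_i)$. Take $H=G|\phi_i$, and let $b$ be the indicator of $S_i$. Since $\sum_vx_v=k$,
$$\sum_{t\notin S_i}D=\sum_vx_v\,\Delta f(S_i,v,\phi_i)\le k\max_v\Delta f(S_i,v,\phi_i).$$
Averaging over the history gives
$$\mathbb E\sum_{t\notin S_i}D\le k(f_{i+1}-f_i),\qquad \mathbb E\sum_{t\notin S_i}q=P_i,\qquad \mathrm{OPT}-\mathbb E|S_i|\le\mathbb E\sum_{t\notin S_i}y\le\mathrm{OPT}.\tag{3}$$

**The constant bound.** The right side of (1) is nonnegative, so $\ell(z)$ may be replaced by any $c\in[0,\ell(z)]$. By (3) and $\mathbb E|S_i|+P_i=f_i$,
$$k(f_{i+1}-f_i)\ge c\,\mathrm{OPT}-\Big(mc+\frac5{2mz}\Big)f_i .$$
We use two choices of the parameters:

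- $(m,z,c)=(3,\tfrac12,0.61)$, which is allowed because $\ell(\frac12)=2-2\ln2>0.61$;
- $(m,z,c)=(2,2,0.385)$, which is allowed because $\ell(2)=2\ln2-1>0.385$.

Let $g$ be the piecewise linear function on $[0,1]$ with $g(i/k)=f_i/\mathrm{OPT}$. It is nondecreasing, so almost everywhere
$$g'\ge0.61-3.5\,g\qquad\text{and}\qquad g'\ge0.385-1.4\,g .$$
Integrating the first inequality over $[0,\frac27]$ gives $g(\frac27)\ge\frac{0.61}{3.5}(1-e^{-1})>0.1101$. Integrating the second over $[\frac27,1]$ gives
$$g(1)\ge0.275-\frac{0.275-0.1101}{e}>0.2143>\frac3{14}.$$

**The bound in terms of $\beta$.** By (2) and (3),
$$\mathrm{OPT}-f_{i+1}\le\Big(1-\frac1k\Big)(\mathrm{OPT}-f_i)+\frac{120}k\Big(\theta\,\mathrm{OPT}+P_i\ln\frac e\theta\Big).$$
Iterating, and using $\frac1k\sum_iP_i=\beta f_k\le\beta\,\mathrm{OPT}$, we obtain
$$\mathrm{OPT}-f_k\le\Big(\frac1e+120\,\theta+120\,\beta\ln\frac e\theta\Big)\mathrm{OPT}.$$
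Take $\theta=\beta$, or let $\theta\to0$ if $\beta=0$. ∎

**Remark 3.** For moderate $\beta$, Lemma 3 gives a better numerical bound. Take $m=\lceil\sqrt{5/(2z)}\,\rceil$. Then (1) and (3) yield
$$k(f_{i+1}-f_i)\ge\ell(z)(\mathrm{OPT}-f_i)-\sqrt{10/z}\,P_i .$$
Also $1-\ell(z)\le\int_0^1\frac{z\,dw}{w+z}=z\ln(1+1/z)$. With $z=\beta^{2/3}$, the same iteration gives the ratio $1-1/e-\beta^{2/3}(4+\ln(1/\beta))$.

### 4.5 Non-adaptive Seeding

**Corollary 1.** *Some fixed set of at most $k$ seeds has expected influence at least $0.26\,\mathrm{OPT}$, so the adaptivity gap is below $3.85$. A randomized algorithm attains $(0.26-\epsilon)\mathrm{OPT}$ in expectation, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* For $a\ge0$ with $a(V)=k$, let $\Psi(a)=\sum_t\mathbb E_G[1-e^{-a(R)}]$. Lemma 3 gives $\Psi(x^G)\ge0.26\,\mathrm{OPT}$. Draw $k$ seeds independently from $a/k$. They all miss $R$ with probability $(1-a(R)/k)^k\le e^{-a(R)}$, so their expected influence is at least $\Psi(a)$.

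For the algorithm, sample $O(|V|^3\epsilon^{-2})$ full realizations. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ the empirical influence of every node set is within $\epsilon$ of its true value. The same then holds for $\Psi(a)$, which is the expected influence of a random set. The empirical version of $\Psi$ is concave, as in [15], and can be maximized within $\epsilon$ in polynomial time. Since $\mathrm{OPT}\ge1$, the total loss is $O(\epsilon)\,\mathrm{OPT}$. Rescale $\epsilon$. ∎

### 4.6 An Upper Bound on the Greedy Ratio

**Theorem 2.** *For every finite $d$ and every $\epsilon>0$, there is an instance with*
$$F(\pi_g,k,d)\le\Big(\frac{3-\sqrt5}2+\epsilon\Big)\max_\pi F(\pi,k,d).$$

*Proof.* By [5, Theorem 4], the supremum of the adaptivity gap is at least $(3+\sqrt5)/2$. So there is a network $G_0$ on nodes $1,\dots,n$ with a budget $k_0\le n$, whose non-adaptive optimum $O_N$ and Full Adoption optimum $O_A$ satisfy $O_N/O_A<(3-\sqrt5)/2+\epsilon/2$. Let $\sigma$ be its expected influence function.

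Take $n$ disjoint copies of $G_0$, and set $k=nk_0$. Give node $j$ of each copy $W$ private leaves, and a private path of $dk+j$ new nodes leading into it. All new edges are sure. These nodes, together with $j$, form the *gadget* of $j$.

If the start of a path has been seeded, every node of its gadget has zero gain. Otherwise the start has a strictly larger gain than the rest of the gadget. So the greedy policy seeds only starts of paths, and no original node becomes active before its last choice.

If the set $Z$ has already been chosen in a copy, the gain of the start for $j\notin Z$ is
$$dk+j+(W+1)\big(\sigma(Z\cup\{j\})-\sigma(Z)\big).$$
For large $W$ there are no ties within a copy, so all copies follow the same sequence of choices. Its gains are nonincreasing by submodularity [1]. Hence an equal split of the budget gives the largest total, and
$$F(\pi_g,k,d)\le n\big((W+1)O_N+k_0(dk+n)\big).$$

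Another policy visits the copies cyclically and runs the optimal policy of $G_0$ on the original nodes of each. At least $n$ rounds separate two visits to a copy, so it receives Full Adoption feedback. Its value is at least $n(W+1)O_A$. Let $W\to\infty$. ∎

## 5 Future Work

**The Exact Ratio.** For finite $d$, the worst-case greedy ratio lies between $3/14$ and $0.382$. We have not determined it.

**Dependence on $\beta$.** The constant $240$ is not optimized. We do not know whether the logarithm in Theorem 1 is necessary.

**Other Diffusion Models.** Both key lemmas use the independence of the edges. We make no claim for the Linear Threshold model.

## 6 Conclusion

Under general feedback, the greedy policy has a constant approximation ratio that does not depend on the regret ratio. Its loss relative to $1-1/e$ is controlled, almost linearly, by the influence that is still pending when seeds are chosen. Waiting for cascades to finish therefore adds little to the guarantee when they are short compared with the campaign.

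# Supplementary Material

## 7 Missing Proofs

Throughout this section, the target $t$ is fixed.

### 7.1 Reverse Exploration

A *reverse exploration* starts from $B=\{t\}$ and queries unqueried edges from $V\setminus B$ into $B$. A node may be added to $B$ once one of its queried edges is live.

Let $\xi$ be the realization of the queried edges. We write $\mathbb E_\xi$ and $\Pr_\xi$ for the law $H|\xi$, and put $u(\xi)=\mathbb E_\xi\gamma$. For the next edge $e$, let $\xi^1$ and $\xi^0$ be the extensions of $\xi$ in which $e$ is live and dead. Then $u(\xi^1)\le u(\xi)\le u(\xi^0)$.

For a set $A\not\ni t$ and a node $v$, let $\mathcal F$ be the event that $v$ has a live path to $t$ containing no node of $A$. It does not depend on the out-edges of $A$.

Suppose $\phi$ is closed on $A$ and has positive probability in $H$. Under $H|\phi$, the following hold:

- $R\cap A=\emptyset$, and $\mathcal F$ is the event $v\in R$.
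- A queried edge with tail in $A$ is dead. Its probability in $H$ is less than $1$.
- Every other edge has the same law as in $H$.

**Lemma 5.** *If the next edge $e$ has probability less than $1$ in $H$, then*
$$\mathbb E_{\xi^0}[\gamma;\mathcal F]\,u(\xi)\le\mathbb E_\xi[\gamma;\mathcal F]\,u(\xi^0).$$

*Proof.* We may assume $u(\xi)>0$. Add to $H|\xi$ a node $s$, with an edge of probability $b_w$ to each node $w$. Given the original edges, $s\notin R$ has probability $\gamma$.

The event $\mathcal F$ is an increasing function of the cluster of $t$. The head of $e$ has a sure path to $t$ inside $B$, so $e$ is live exactly when it belongs to the cluster. By Lemma 1, conditioned on $s\notin R$, the events $\mathcal F$ and $\{e\text{ dead}\}$ have nonpositive covariance. Dividing this inequality by the probability that $e$ is dead gives the claim. ∎

### 7.2 Proof of Lemma 3

We may assume that some conditioned network has $y>0$. Taking the minimum over all such networks, define
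$$h(\lambda)=\min_H\frac{\mathbb E_H[1-e^{-\lambda x^H(R)}]}{y^H},\qquad L(\mu)=\int_0^\infty h(\mu s)\,e^{-s}\,\frac{ds}s .$$
Since $\ln(1+a)=\int_0^\infty(1-e^{-as})e^{-s}\,ds/s$, every conditioned network satisfies
$$\mathbb E_H\ln\big(1+\mu x^H(R)\big)\ge L(\mu)\,y^H.\tag{4}$$

We will run auxiliary cascades in $H$ and apply (4) to the network that remains. This gives an inequality relating $h$ to $L$, which we then solve.

**Lemma 6.** *The function $h$ is continuous and positive. It satisfies $\liminf_{\lambda\to0}h(\lambda)/\lambda\ge1$ and $\liminf_{\lambda\to\infty}h(\lambda)\ge1$.*

*Proof.* The minimum is over finitely many networks, so it suffices to show that $y\le\mathbb E_H[x(R)]$ and $y\le\Pr_H[x(R)>0]$.

The second inequality holds because almost surely every seed has $x_v>0$. For the first, condition on the out-edges of $A=A(\{v_1,\dots,v_{i-1}\})$, and suppose $t\notin A$. This determines $v_i=v$, and $v$ reaches $t$ with conditional probability $\Pr_H[\mathcal F]\le\Pr_H[v\in R]$. Average and sum over $i$. ∎

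For integers $m\ge0$, let
$$\Phi_m(a)=\int_0^1(s-a)_+\,s^{m-2}\,ds .$$
Then $\Phi_0(a)=a-1-\ln a$ and $\Phi_1(a)=1-a+a\ln a$. For $m\ge1$, convexity gives $\Phi_m(a)\le(1-a)/m$ on $[0,1]$.

**Lemma 7.** *For every $H$ and $b$, every $m\ge1$ and every $\mu>0$,*
$$L(\mu)\,(y-mq)\le\mu D+\mathbb E_H\Phi_m(\gamma).$$

*Proof.* By continuity, assume that all $b_v<1$, so that $u>0$. Use the reverse exploration that queries edges in a fixed order of priority and adds the tail of each live edge to $B$ at once. It ends with $B=R$ and $u(\xi)=\gamma$. Let $u_0=\mathbb E_H\gamma$.

**Step 1: auxiliary cascades.** Set $A_0=\emptyset$. For $j=1,\dots,m$, run the following trial.

1. Draw a new random seed set with probabilities $b$.
2. Draw new independent states for the out-edges of $A_{j-1}$, with their probabilities in $H$.
3. Let $C_j$ be the set reached from the seed set, using the new states on these edges and the true states elsewhere.
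4. Put $A_j=A_{j-1}\cup C_j$.

Let $A=A_m$. The trials reveal the true states of exactly the out-edges of $A$, and these form a realization $\phi$ closed on $A$. Given the record of the trials, the true edges have law $H|\phi$.

Each trial uses independent edges with the probabilities of $H$, so
$$\Pr[t\in A]\le mq.\tag{5}$$
For every state $\xi$ of the exploration that has positive probability, we also have
$$\Pr[t\notin A\mid\xi]\le u(\xi)^m.\tag{6}$$
To see this, condition on $\xi$ and on the first $j-1$ trials, and suppose $t\notin A_{j-1}$. No live edge of $\xi$ has its tail in $A_{j-1}$, because such a tail reaches $t$. Trial $j$ therefore uses independent edges whose probabilities are at least those in $H|\xi$. It misses $t$ with probability at most $u(\xi)$.

**Step 2: a weight on the remaining network.** Fix a record with $t\notin A$, and run the exploration under $H|\phi$. The function $u$ is still computed from $H$.

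Start with $M=u_0$. When a query with tail outside $A$ takes $\xi$ to $\xi'$, multiply $M$ by $u(\xi')/u(\xi)$. Leave $M$ unchanged at the other queries. Then $M$ is a positive martingale under $H|\phi$.

We claim that its final value satisfies, for every $v$,
$$\mathbb E_{H|\phi}[M;\,v\in R]\le\Delta_v.\tag{7}$$
Consider the process $M\cdot\mathbb E_\xi[\gamma;\mathcal F]/u(\xi)$. At a query with tail outside $A$, the ratio $M/u(\xi)$ does not change, so the process takes a martingale step. At a query with tail in $A$, the edge is dead and the process does not increase, by Lemma 5. The process starts at $\mathbb E_H[\gamma;\mathcal F]\le\Delta_v$ and ends at $M\mathbf 1_{v\in R}$. This proves (7).

**Step 3: the cost of the weight.** We claim that
$$\mathbb E[\Phi_0(M);\,t\notin A]\le\mathbb E_H\Phi_m(\gamma).\tag{8}$$
For a nonfinal state $\xi$, let the next edge have tail $w$ and probability $p$ in $H$. Put
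$$I_j(\xi)=p\,\Phi_j(u(\xi^1))+(1-p)\,\Phi_j(u(\xi^0))-\Phi_j(u(\xi)).$$
If $w\notin A$, this query increases $\Phi_0(M)$ by $I_0(\xi)$ in conditional expectation. Hence
$$\mathbb E[\Phi_0(M);\,t\notin A]=\Pr[t\notin A]\,\Phi_0(u_0)+\sum_\xi\Pr[\xi\text{ is visited},\ t\notin A,\ w\notin A]\,I_0(\xi).$$
Terms with $p\in\{0,1\}$ vanish. For the other terms, the next edge is live with probability $p$ given the event in the sum. So (6), applied to $\xi^1$, gives
$$p\Pr[\xi\text{ is visited},\ t\notin A,\ w\notin A]\le\Pr[\xi^1\text{ is visited},\ t\notin A]\le p\Pr[\xi\text{ is visited}]\,u(\xi^1)^m .$$

Now $I_j(\xi)=\int_0^1K(s)s^{j-2}\,ds$, where
$$K(s)=p\,(s-u(\xi^1))_++(1-p)(s-u(\xi^0))_+-(s-u(\xi))_+ .$$
This kernel is nonnegative and vanishes for $s\le u(\xi^1)$. Therefore $u(\xi^1)^mI_0(\xi)\le I_m(\xi)$. In the same way, $\Pr[t\notin A]\,\Phi_0(u_0)\le u_0^m\Phi_0(u_0)\le\Phi_m(u_0)$.

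Finally, telescoping along the exploration gives
$$\Phi_m(u_0)+\sum_\xi\Pr[\xi\text{ is visited}]\,I_m(\xi)=\mathbb E_H\Phi_m(\gamma).$$
This proves (8).

**Step 4: conclusion.** For $a\ge0$, the inequality $\ln(M(1+a))\le M(1+a)-1$ reads $\ln(1+a)\le Ma+\Phi_0(M)$. Apply (4) to the conditioned network $H|\phi$, and then use (7):
$$L(\mu)\,y^{H|\phi}\le\mu\sum_vx_v^{H|\phi}\Delta_v+\mathbb E_{H|\phi}\Phi_0(M).$$
Average over the records with $t\notin A$. We have $\mathbb E[x_v^{H|\phi};\,t\notin A]\le x_v$. By (5), we also have $\mathbb E[y^{H|\phi};\,t\notin A]\ge y-mq$. The lemma now follows from (8). ∎

Apply Lemma 7 with $m=1$, $\mu=\lambda$ and $b_v=1-e^{-\lambda x_v}$. Then $\gamma=e^{-\lambda x(R)}$ and $\lambda D=-\mathbb E_H[\gamma\ln\gamma]$, so the right side equals $q$. Thus $L(\lambda)(y-q)\le q$ in every conditioned network, which means
$$h(\lambda)\ge\frac{L(\lambda)}{1+L(\lambda)}.\tag{9}$$

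To solve (9), define
$$\rho(z)=\int_0^\infty\frac s{s+z}\,e^{-s}\,ds .$$
If $s$ and $s'$ are independent standard exponential variables, then $s/(s+s')$ is uniform on $[0,1]$. Hence $\int_0^\infty\rho(zs')e^{-s'}\,ds'=\ell(z)$. The following inequality is proved in Sec. 7.3.

**Lemma 8.** *For all $z>0$, $\ 1/\rho(z)-1/\ell(z)\ge2z/5$.*

Put $h_0(\lambda)=\lambda\rho(5\lambda/2)$. The integral that defines $L$ from $h$ turns $h_0$ into $L_0(\lambda)=\lambda\ell(5\lambda/2)$. Lemma 8 says that $h_0\le L_0/(1+L_0)$. Also $h_0(\lambda)\le\min\{\lambda,2/5\}$.

Suppose that $c=\inf h/h_0<1$. By Lemma 6, the infimum is positive and is attained at some $\lambda\in(0,\infty)$. Since $L\ge cL_0$, inequality (9) gives at this point
$$ch_0=h\ge\frac{cL_0}{1+cL_0}>\frac{cL_0}{1+L_0}\ge ch_0,$$
which is a contradiction. Therefore $h\ge h_0$, and
$$L(\mu)\ge\mu\,\ell(5\mu/2)\qquad\text{for all }\mu>0 .$$

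Inequality (1) is trivial if $y\le mq$. Otherwise it follows from Lemma 7 with $\mu=2z/5$, because $\mathbb E_H\Phi_m(\gamma)\le q/m$. Finally, $L(1)\ge\ell(5/2)>0.3514$, so (9) gives $h(1)>0.26$. This proves Lemma 3. ∎

### 7.3 Proof of Lemma 8

Write $1/\rho=1+z\eta$ and $1/\ell=1+z\kappa$. We must show that $\eta-\kappa\ge2/5$.

Let $J(z)=\int_0^\infty\frac{e^{-s}}{s+z}\,ds$. Then $\rho=1-zJ$, $J'=-\rho/z$ and $\eta=J/\rho$. It follows that
$$\eta'=\eta^2-\eta-1/z.\tag{10}$$
Since $s$ is increasing and $1/(s+z)$ is decreasing in $s$, we have $\rho\le J$. Thus $\eta\ge1$.

The function $\kappa$ is smooth on $(0,\infty)$, and
$$\kappa(z)=\frac{\int_0^1\frac{(1-w)\,dw}{w+z(1-w)}}{\int_0^1\frac{w\,dw}{w+z(1-w)}}=\frac{z-1-\ln z}{1-z+z\ln z}.$$
The first expression shows that $\kappa>0$ and that $\kappa-1$ has the sign of $1-z$. The second shows that $\kappa\to0$ as $z\to\infty$, and that
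$$(1-z)\kappa'=\kappa^2-1/z.\tag{11}$$

Let $\nu=-z\kappa'$. Equation (11) reads $(1-z)\nu=1-z\kappa^2$. Rearranging it and differentiating it give, respectively,
$$(1-z)(1-\nu)=z(\kappa^2-1),\qquad(1-z)\nu'=(2\kappa+1)\nu-\kappa^2 .$$
In particular, $\nu(1)=1/3$.

We show that $\omega=\nu-\kappa/5-6/25$ is negative everywhere. It is negative at $z=1$. The last two identities give
$$5(\kappa^2-1)\,z\,\omega'=5(1-\nu)\big((2\kappa+1)\nu-\kappa^2\big)+\nu(\kappa^2-1).$$
At a zero of $\omega$ we may substitute $\nu=\kappa/5+6/25$. The right side becomes
$$0.8\,\kappa(\kappa-1.7)^2+0.168\,(4-\kappa),$$
which is positive for all $\kappa>0$. So $\omega'>0$ at every zero below $1$, and $\omega'<0$ at every zero above $1$. Since $\omega(1)<0$, the zero nearest to $1$ on either side would violate this. Hence $\omega$ has no zeros.

For large $z$ we have $\eta-\kappa>2/5$. Suppose that $\eta-\kappa=2/5$ somewhere, and take the largest such $z$. There $(\eta-\kappa)'\ge0$. But (10) and (11) give
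$$(\eta-\kappa)'=\kappa^2-\frac\kappa5-\frac6{25}-\frac1z-\kappa'=\omega<0,$$
a contradiction. ∎

### 7.4 Proof of Lemma 4

Let $b$ be the indicator of $S$. Then $q(\xi)=1-u(\xi)$ is the conditional probability that $S$ reaches $t$.

We bound $y-D$ by the total length of certain edges on a live path to $t$. The lengths are random and are assigned during a reverse exploration. The exploration is arranged so that few edges on the path have positive length.

**Step 1: the exploration.** It proceeds in generations. Let $q_n$ be the value of $q(\xi)$ at the start of generation $n$, so $q_0=q$. Stop at the first index $N$ with $q_N=0$ or $q_N>1/2$.

For $n<N$, put $\delta=2q_n$. Query the edges from $V\setminus B$ into $B$ in a fixed order of priority. When a queried edge is live, let $J=q(\xi^1)-q(\xi)$, and proceed as follows.

- If $q(\xi^1)\ge\delta$, give the edge length $J$, add its tail to $B$, and end the generation.
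- Otherwise, *mark* the edge with probability $J/\delta$, using an independent coin. A marked edge gets length $\delta$, and its tail is not added yet. An unmarked edge gets length $0$, and its tail is added to $B$.

The generation also ends if no edge is left to query. When it ends, the tails of its marked edges are added to $B$.

In both cases, a live edge has expected length $J$. Each generation makes at least one query, so the procedure terminates. Under $H$, the sequence $q_0,\dots,q_N$ is a martingale. Put $Q=\sum_{n\le N}q_n$, and let $\mathcal H$ be the event that $\pi_*$ activates $t$.

**Step 2: a bound by lengths.** We show that
$$y-D\le3\,\mathbb E[Q;\mathcal H].\tag{12}$$
Condition on the out-edges of $A=A(\{v_1,\dots,v_{i-1}\})$, and suppose $t\notin A$. This gives a closed realization $\phi$ and determines $v_i=v$. Let $C(\xi)$ be the covariance of $\mathbf 1_{\mathcal F}$ and $1-\gamma$ under $H|\xi$. Then
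$$\Pr_{H|\phi}[v\in R]-\Delta_v\le\mathbb E_H[1-\gamma;\mathcal F]=q\Pr_H[\mathcal F]+C(\emptyset).\tag{13}$$

Follow $C(\xi)$ while the exploration runs under $H|\phi$. Consider first a query $e$ with tail outside $A$ and probability $p$. The law of total covariance gives
$$C(\xi)=p\,C(\xi^1)+(1-p)\,C(\xi^0)+J\cdot\Pr_\xi[e\text{ is live and pivotal for }\mathcal F].$$
Here *pivotal* means that changing the state of $e$ changes whether $\mathcal F$ occurs. This event does not depend on the out-edges of $A$ or on the coin. So the last term is the conditional expectation, under $H|\phi$, of the length of $e$ on the event that $e$ is live and pivotal.

Consider next a query with tail in $A$. The edge is dead, and we claim that $C(\xi)\le C(\xi^0)$. By Harris' inequality, $C\ge0$ in every state, so the claim holds if $u(\xi)=0$. Otherwise,
$$C(\xi)=u(\xi)\Big(\Pr_\xi[\mathcal F]-\frac{\mathbb E_\xi[\gamma;\mathcal F]}{u(\xi)}\Big).$$
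Both factors are nonnegative. Neither decreases on passing to $\xi^0$, by Lemma 5 and because $\Pr_\xi[\mathcal F]$ is unchanged.

When the exploration stops, either $q_N=0$ or $q_N>1/2$. In both cases $C(\xi)\le2q_N\Pr_\xi[\mathcal F]$. Summing over the queries, we obtain
$$C(\emptyset)\le\mathbb E_{H|\phi}\big[\Lambda+2q_N;\ v\in R\big],$$
where $\Lambda$ is the total length of the queried edges that are live and pivotal for $\mathcal F$.

If $v\in R$, then $v$ reaches the final set $B$ by live unqueried edges. From there, follow the edges through which nodes were added to $B$. This path avoids $A$, so it contains every live pivotal edge. It uses at most one marked edge from each generation. Each generation also has at most one unmarked edge of positive length, and in generation $n$ that length is at most $q_{n+1}$. Hence
$$\Lambda\le\sum_{n<N}(2q_n+q_{n+1}),\qquad q+\Lambda+2q_N\le3Q .$$
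The right side of (13) is therefore at most $3\,\mathbb E_{H|\phi}[Q;\,v\in R]$. Average over $\phi$ and sum over $i$. The events that $v_i$ is the first seed in $R$ partition $\mathcal H$, which gives (12).

**Step 3: progress in each generation.** From now on the law is $H$. We show that, given the past and $n<N$,
$$\mathbb E\big[q_{n+1}-q_n;\ q_{n+1}\ge2q_n\big]\ge q_n/4.\tag{14}$$
Within the generation, let $a=q(\xi)$. Let $r\le a$ be the conditional probability that $S$ reaches the current set $B$ by a live path of unqueried edges. At the start, $r=a=q_n$. We check that
$$W=r\min\{a,\delta\}+\delta\,(a-\delta)_+$$
is a submartingale.

Before each query, $a<\delta$. Let $p$ be the probability of the edge, and let $a^1=q(\xi^1)$. The next value of $r$ is some $r^1$ if the edge is live and unmarked, and some $r^0\le r^1$ otherwise. These satisfy $r=pr^1+(1-p)r^0$. Primes will denote values after the query.

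If $a^1<\delta$, then $(1-J/\delta)\,a^1\ge a^1-J=a$. Therefore
$$\mathbb EW'=r^0a+p\,(1-J/\delta)(r^1-r^0)\,a^1\ge ra=W.$$
If $a^1\ge\delta$, no mark is used, and $r'$ and $a'$ both increase with the state of the edge. Since $r<\delta$,
$$\mathbb E\big[r'\min\{a',\delta\}\big]\ge r\big(a-\mathbb E(a'-\delta)_+\big)\ge ra-\delta\,\mathbb E(a'-\delta)_+ ,$$
and again $\mathbb EW'\ge W$.

Evaluate $W$ at the end of the generation, before the marked tails are added. If $q_{n+1}\ge\delta$, then $W\le\delta(2q_{n+1}-\delta)=4q_n(q_{n+1}-q_n)$. Otherwise no edge is left to query, and $S\cap B=\emptyset$ because $q_{n+1}<\delta\le1$. In that case $r=0$ and $W=0$. Since $W$ starts at $q_n^2$, inequality (14) follows.

**Step 4: summing over scales.** For $z\in\{1,\frac23,(\frac23)^2,\dots\}$, let
$$Q_z=\sum_{n<N}q_n\,\mathbf 1\big[\tfrac23z<q_n\le z\big],\qquad\text{so that}\qquad Q=q_N+\sum_zQ_z .$$
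Suppose $n<N$ and $\frac23z<q_n\le z$. On the event $q_{n+1}\ge2q_n$, we have $q_{n+1}-z\ge\frac12(q_{n+1}-q_n)$. By (14), the submartingale $(q_n-z)_+$ then gains at least $q_n/8$ in conditional expectation. Its total expected gain is at most $\mathbb Eq_N=q$, so
$$\mathbb EQ_z\le8q .$$
Started at time $n$, the same argument bounds the expected remainder of $Q_z$ by $8q_n$. This is at most $8z$ whenever term $n$ is present. Hence
$$\mathbb EQ_z^2\le16z\,\mathbb EQ_z\le128\,zq .$$

At most $1+2.5\ln(1/\theta)$ scales exceed $\theta$, and for these we use the first bound. For the other scales, the Cauchy–Schwarz inequality gives
$$\sum_{z\le\theta}\mathbb E[Q_z;\mathcal H]\le\frac{\sqrt{128\,\theta qy}}{1-\sqrt{2/3}}\le31\,(\theta y+q).$$
Substituting into (12), we obtain
$$y-D\le3\Big(q+8q\big(1+2.5\ln\tfrac1\theta\big)+31(\theta y+q)\Big)\le120\big(\theta y+q\ln(e/\theta)\big).$$
This proves Lemma 4. ∎
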